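# Sharp settling-time bounds for a linear system with Duhem hysteresis nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast a linear system with Duhem hysteresis comes to rest. Ouyang and Jayawardhana proved convergence to an invariant set, without a rate, for four interconnections of clockwise and counterclockwise systems. We consider a strictly counterclockwise plant in negative feedback with a clockwise Duhem operator which has slopes in $[0,\mu]$, satisfies a sign condition and has quadratically bounded storage. Trajectories starting in a ball of radius $R$ have length $O(R)$. If the slopes are $L$-Lipschitz, they settle to accuracy $\delta\le R/2$ in time $O(LR+\log(R/\delta))$. The linear term cannot be removed. For the mass-damper-spring system we find an explicit threshold for $\mu$: below it convergence is uniformly exponential, and above it the bound is sharp. For large $\mu$ the bound is also sharp for every minimum-phase plant of relative degree two in the class. Finally, each of the four convergence theorems has an instance, with a fixed smooth operator, in which trajectories stay within bounded distance of the equilibria for a time of order $R$ and then move to a distance of order $R$.

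## I. Introduction

Hysteresis in friction, plasticity and smart actuators is often described by the Duhem operator, whose output follows one slope field when the input increases and another when it decreases. The slope fields are seldom known accurately, but the orientation of the hysteresis loops usually is. According to this orientation, the operator has counterclockwise (CCW) or clockwise (CW) input-output dynamics [1]. Storage functions are available in both cases [2], [3].

Ouyang and Jayawardhana [4] (see also [5]) use these functions to analyze four feedback interconnections:

- (a) a CCW plant with a CCW operator;
- (b) a CW plant with a CCW operator;
- (c) a CCW plant with a CW operator;
- (d) a CW plant with a CW operator.

In each case they prove convergence to an invariant set with very little information on the operator. Their proofs use LaSalle's principle and give no rate. We ask which rate such information can guarantee.

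We work with case (c), namely

$$
\begin{array}{rl}
\mathbf P:& \dot x=Ax+Bu,\quad v=Cx,\quad u=-z,\\
\mathbf\Phi:& \dot z=f_1(z,v)\dot v_++f_2(z,v)\dot v_-,
\end{array}\tag{1}
$$

where $\dot v_+=\max\{0,\dot v\}$ and $\dot v_-=\min\{0,\dot v\}$. A motivating example is the mass-damper-spring system with a hysteretic force,

$$
\ddot v+b\dot v+kv=-z,\qquad b,k>0.\tag{2}
$$

In Theorem 3.3 we bound the length of the trajectories and the settling time, uniformly over the class of operators with slopes in $[0,\mu]$ defined in Section II. Theorems 4.2 and 5.2 then give the exact orders in Table I. Here $R$ bounds the initial state, $\delta\ll R$ is the accuracy, and $L$ is a Lipschitz constant of $f_1,f_2$.

**Table I.** Worst-case settling time for strictly CCW plants.

| Plant | Slope bound | Order |
|---|---|---|
| System (2) | $\mu<\mu^*(b,k)$ | $\log(R/\delta)$ |
| System (2) | $\mu>\mu^*(b,k)$ | $LR+\log(R/\delta)$ |
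| Minimum phase, relative degree two | $\mu$ large | $LR+\log(R/\delta)$ |

The slow trajectories come from a ratchet. A preloaded hysteretic element yields slightly in every cycle, and the energy it releases sustains the vibration, much as a weight drives a pendulum clock. In Section VI we show that this occurs under the exact hypotheses of each of the four theorems in [4].

Frequency criteria for convergence to the equilibrium set go back to Yakubovich and were developed in [6], [7], [8]. Circle-type criteria are given in [9]. The uniform rate estimates known to us use only the slope bound, which makes $\dot x$ solve a linear system with a time-varying gain. The exact limit of that approach for second-order plants is given by the most destabilizing switching law, see [10]. Our threshold $\mu^*$ is strictly larger.

The closest recent work is by Milehins and Marghitu [11], who prove convergence to a single equilibrium, without a rate, for a class of oscillators with one degree of freedom. Like them, we use a quantity which is monotone while $vz<0$. We also use Popov's Lyapunov function, the summation argument familiar from Łojasiewicz-type length estimates, and the classical parametric pumping of a swing.

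## II. Preliminaries

### A. Counterclockwise plants

**Definition 2.1.** A minimal single-input single-output plant $(A,B,C)$ is called *strictly CCW* if there exist $Q=Q^T>0$ and $\varepsilon>0$ such that, for all $x$ and $u$,

$$
x^TQ(Ax+Bu)\le u\,C(Ax+Bu)-\varepsilon\big(C(Ax+Bu)\big)^2.\tag{3}
$$

In cases (a) and (c), it is assumed in [4] that $\varepsilon=(CB)^{-1}>0$ and

$$
\tfrac12(A^TQ+QA)+\varepsilon A^TC^TCA\le0,\qquad QB+A^TC^T=0.
$$

Expanding (3) shows that these conditions are exactly (3) with that value of $\varepsilon$. The plant in (2) satisfies (3) with $Q=\mathrm{diag}(k,1)$ and $\varepsilon=b$.

### B. Duhem hysteresis operator

**Definition 2.2.** Fix $\mu>0$ and $M\ge2$. The class $\mathcal D$ consists of the Duhem operators with $f_1,f_2\in C^1(\mathbb R^2)$ such that:

- **(H1)** $0\le f_1,f_2\le\mu$.
- **(H2)** $z(f_2-f_1)\ge0$ whenever $vz<0$.
- **(H3)** There is a function $H$ with $0\le H(z,v)\le M(\mu v^2+z^2/\mu)$ such that $H(t)-H(s)\le\int_s^tz\dot v$ along every input-output trajectory, for all $s\le t$.

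We write $\mathcal D_L$ for the subclass in which $f_1$ and $f_2$ are $L$-Lipschitz.

The operators in [4] have nonnegative $C^1$ slopes and a nondecreasing anhysteresis function $f_{an}$, with $f_1\ge f_2$ for $z\le f_{an}(v)$ and $f_1<f_2$ otherwise. Off the anhysteresis curve they satisfy, for some $\epsilon>0$,

$$
\min\{f_1,f_2\}>f_{an}'+\epsilon\ \ \text{(CW case)},\qquad
\min\{f_1,f_2\}<f_{an}'-\epsilon\ \ \text{(CCW case)}.\tag{4}
$$

In the CW case $f_{an}(0)=0$, and [3, Theorem 1] gives the storage function $\int_0^vf_{an}+S$. Here $S$ is the area between the anhysteresis curve and the unloading curve from $(z,v)$. By (4), $0\le S\le(z-f_{an}(v))^2/(2\epsilon)$. Thus every such CW operator with slopes at most $\mu$ belongs to $\mathcal D$, with $M$ depending only on $\mu/\epsilon$.

### C. The closed-loop system

From now on the plant is strictly CCW. The letters $c$ and $K$ denote positive constants which may change from line to line and depend only on the plant, $\mu$ and $M$.

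The vector field of (1) is locally Lipschitz with linear growth, so solutions are unique and global. Put

$$
X=(x,z),\qquad q=\dot x=Ax-Bz,\qquad \mathcal E=\{X:q=0\},\qquad d=\mathrm{dist}(X,\mathcal E).
$$

Then

$$
\dot q=Aq-B\dot z,\qquad \dot v=Cq,\qquad |\dot z|\le\mu|\dot v|.\tag{5}
$$

By observability, the equilibrium set $\mathcal E$ is the largest invariant set in $\{\dot v=0\}$, which is the set appearing in [4].

**Lemma 2.3.** *The matrix $A$ is Hurwitz and $g:=-CA^{-1}B=CQ^{-1}C^T>0$. Let $r=z+v/g$ and $\Phi\in\mathcal D$. There are a quadratic norm $N$ of $q$ and a number $\theta>0$, both independent of $\Phi$, and a function $H_{cl}$, such that*

$$
|r|\le N,\qquad \tfrac{d}{dt}\tfrac12N^2\le-\theta N^2+r\dot z,\tag{6}
$$

$$
c|X|^2\le H_{cl}\le K|X|^2,\qquad H_{cl}(t)+\theta\int_s^tN^2\le H_{cl}(s).\tag{7}
$$

*Proof.* By (3) with $u=0$ and observability, every nonzero eigenvalue of $A$ has negative real part. If $Ax_0=0$, adding multiples of $x_0$ to $x$ in (3) gives $x_0^TQ[A\ B]=0$. Then $x_0=0$ by controllability.

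Substitute $x=A^{-1}(q-Bu)$ in (3). Since $u$ is arbitrary,

$$
QA^{-1}B=-C^T,\qquad q^TQA^{-1}q\le-\varepsilon(Cq)^2.
$$

This gives the formula for $g$. For $e=A^{-1}q=x-A^{-1}Bz$ we have $Ce=gr$, and hence

$$
gr^2\le e^TQe,\qquad \tfrac d{dt}\tfrac12e^TQe\le-\varepsilon\dot v^2+gr\dot z.
$$

By (5), a small quadratic Lyapunov function $U(q)$ for $A$ satisfies $\dot U\le-c|q|^2+\varepsilon\dot v^2$. Take

$$
N^2=(e^TQe+2U)/g,\qquad H_{cl}=\tfrac12x^TQx+H+U.
$$

Only the lower bound in (7) remains. By (H1), changing the input monotonically by $-z/\mu$ extracts at least the work $z^2/(2\mu)$. So (H3) gives $H\ge z^2/(2\mu)$. ∎

The quantities $N$, $d$, $|q|$ and $|\dot X|$ are comparable. By (5),

$$
N(t)\le e^{K|t-s|}N(s)\quad\text{for all }s,t\ge0.\tag{8}
$$

The *worst-case settling time* $T(R,\delta,L)$ is the supremum of the times $t$ at which $d(t)>\delta$, over all $\Phi\in\mathcal D_L$ and $|X(0)|\le R$. The operator $f_1=f_2=\mu$ lies in every $\mathcal D_L$, so (8) yields

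$$
T(R,\delta,L)\ge c\log(R/\delta)\qquad\text{for }\delta\le cR.\tag{9}
$$

## III. Linear system with CW Duhem hysteresis

Inequality (7) bounds $\int N^2$. In this section we bound $\int N$, and deduce a bound on the settling time.

The reflection $X\mapsto-X$ preserves $\mathcal D$ and exchanges the two quadrants where $vz<0$. We therefore study the quadrant $v<0<z$.

Let $\omega(\cdot,t)$ be the solution on $\mathbb R$ of $\partial_\sigma\omega=f_2(\omega,\sigma)$ with $\omega(v(t),t)=z(t)$. Differentiation with respect to the initial point shows that $\partial_t\omega$ is a positive multiple of $\dot z-f_2\dot v=(f_1-f_2)\dot v_+$. By (H2),

$$
\partial_t\omega\le0\quad\text{while }v<0<z.\tag{10}
$$

In the coordinates $(r,z)$, the same curve is a graph $z=\phi(r,t)$ with

$$
0\le\phi_r\le\kappa:=\frac{g\mu}{1+g\mu}<1,\qquad \phi_t=(1-\phi_r)\partial_t\omega\le0.
$$

Put $\lambda(t)=\phi(0,t)$. In this quadrant $\lambda$ is nonincreasing. It is also positive, because $\lambda\ge z-\kappa\max\{r,0\}$ and $r<z$. Define $\lambda$ by reflection when $z<0<v$, and put $\lambda=0$ when $vz\ge0$. In all cases $0\le\lambda\le K|X|$.

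**Lemma 3.1.** *If $vz<0$ on $[s,t]$, then*

$$
N(t)^2+\int_s^tN^2\le K\big(N(s)+\lambda(s)-\lambda(t)\big)^2.
$$

*Proof.* We may assume that $v<0<z$ and $N(s)>0$. Define

$$
a(t)=\max\Big\{N(s),\ \max_{[s,t]}(-r)\Big\},\qquad m(t)=\phi(-a(t),t).
$$

Both functions are locally Lipschitz, $a$ is nondecreasing and $m$ is nonincreasing. Consider

$$
W=\tfrac12N^2-\int_{-a}^r\rho\,\phi_r(\rho,t)\,d\rho
=\tfrac12N^2-rz-am+\int_{-a}^r\phi(\rho,t)\,d\rho .
$$

The first expression gives $W(s)\le N(s)^2$ and

$$
W\ge\tfrac12N^2-\tfrac\kappa2\max\{r,0\}^2\ge\tfrac{1-\kappa}2N^2.\tag{11}
$$

The second expression, together with (6), $\phi_t\le0$ and $r\ge-a$, gives $\dot W\le-\theta N^2-a\dot m$. Therefore

$$
W(t)+\theta\int_s^tN^2\le Y(t):=N(s)^2+\int_s^ta|\dot m|.\tag{12}
$$

We claim that $a^2\le2Y$. This is clear if $a(t)=N(s)$. Otherwise $a(t)=-r(\tau)$ for some $\tau\in[s,t]$, and the first inequality in (11) gives

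$$
a(t)^2\le N(\tau)^2\le2W(\tau)\le2Y(t).
$$

It follows that $\frac d{dt}\sqrt{2Y}\le-\dot m$. Since $m(s)\le\lambda(s)$ and $m(t)\ge\lambda(t)-\kappa a(t)$, integration gives

$$
(1-\kappa)\sqrt{2Y(t)}\le\sqrt2\,N(s)+\lambda(s)-\lambda(t).
$$

Combining this with (11) and (12) proves the lemma. ∎

**Lemma 3.2.** *There is $c_0>0$ such that, if $\Phi\in\mathcal D_L$ and $LN(s)\le c_0$, then $N(t)\le Ke^{-c(t-s)}N(s)$ for $t\ge s$.*

*Proof.* First consider (5) with frozen slopes, that is, $\dot z=k_1\dot v_++k_2\dot v_-$ with constants $k_i\in[0,\mu]$. Let

$$
J=\tfrac12\big(q^TQq+k_1\dot v_+^2+k_2\dot v_-^2\big).
$$

Applying (3) to the pair $(q,-\dot z)$ gives $\dot J\le-\varepsilon\ddot v^2$.

Suppose that $J(1)=J(0)$. Then $\dot v$ and $\dot z$ are constant on $[0,1]$, so $\ddot q=A\dot q$ and $C\dot q=0$. Observability gives $\dot q=0$, whence $\dot v=-g\dot z$. Since $\dot v\dot z\ge0$, we get $\dot z=0$ and $q=0$.

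By homogeneity and compactness, $J(1)\le(1-c)J(0)$, uniformly in $k_1,k_2$. Hence there is a fixed $T_1$ such that $N(T_1)\le N(0)/4$ for every frozen system.

For the actual system, the slopes change by at most $KLN(s)$ on $[s,s+T_1]$, by (8). Gronwall's inequality gives

$$
N(s+T_1)\le N(s)/4+KLN(s)^2\le N(s)/2
$$

if $c_0$ is small. Iteration and (8) complete the proof. ∎

**Theorem 3.3.** *Consider (1) with a strictly CCW plant and $\Phi\in\mathcal D$. If $|X(0)|\le R$, then*

$$
\int_0^\infty|\dot X|\,dt\le KR,\tag{13}
$$

*and $X(t)$ converges to a point $X_\infty\in\mathcal E$. If $\Phi\in\mathcal D_L$, then*

$$
|X(t)-X_\infty|\le KR\,e^{KLR-ct}.
$$

*In particular, $T(R,\delta,L)\le K\big(LR+\log(R/\delta)\big)$ for $\delta\le R/2$.*

*Proof.* Assume that $X(0)\notin\mathcal E$. Divide time into intervals of length $T_0$, and use a subscript $j$ for values at $jT_0$.

Suppose first that $vz<0$ throughout the $j$th interval. By Lemma 3.1, the interval contains a time $\tau$ with

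$$
N(\tau)\le KT_0^{-1/2}(N_j+\lambda_j-\lambda_{j+1}),
$$

where $K$ is independent of $T_0$. Apply the lemma again from $\tau$, and fix $T_0$ large. This gives a constant $K_0$ with

$$
N_{j+1}\le\tfrac12N_j+K_0(\lambda_j-\lambda_{j+1}).
$$

Suppose next that $vz\ge0$ at some time in the interval. At that time $|z|\le|r|\le N$, so $x=A^{-1}(q+Bz)$ gives

$$
|X|\le KN.\tag{14}
$$

By (8), we then have $|X|\le KN_j$ and $N\ge cN_j$ throughout the interval. Hence $N_{j+1}+K_0\lambda_{j+1}\le KN_j$, while (7) gives

$$
\sqrt{H_{cl,j}}-\sqrt{H_{cl,j+1}}\ge\frac{cN_j^2}{2\sqrt{H_{cl,j}}}\ge cN_j.
$$

Put $\Psi=K_0\lambda+K_0'\sqrt{H_{cl}}$ with $K_0'$ large. In both cases

$$
N_{j+1}\le\tfrac12N_j+\Psi_j-\Psi_{j+1}.
$$

Summation gives $\sum_jN_j\le2(N_0+\Psi_0)\le KR$. By (8), this proves (13), and convergence to an equilibrium follows.

If $\Phi\in\mathcal D_L$, then (13) provides a time $s\le KLR$ with $LN(s)\le c_0$. Also $N(s)\le KR$. Use Lemma 3.2 after time $s$, and (13) before it. ∎

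## IV. Mass-damper-spring system with CW Duhem hysteresis

For (2) we have $r=z+kv$. With $w=\dot v$ and $\beta=k+\mu$,

$$
\dot w=-bw-r,\qquad \dot r=\sigma(t)w,\qquad k\le\sigma(t)\le\beta.\tag{15}
$$

For constant $\sigma>0$, let $p(\sigma)$ be the maximum over $t\ge0$ of the solution of $\ddot w+b\dot w+\sigma w=0$ with $w(0)=0$ and $\dot w(0)=1$. Define

$$
\vartheta=\exp\Big(\frac{-\pi b}{\sqrt{4\beta-b^2}}\Big),\qquad
\Gamma(b,k,\beta)=\vartheta^2\,\frac{p(k)}{p(\beta)},\tag{16}
$$

with $\vartheta=0$ if $b^2\ge4\beta$. For constant stiffness $\beta$, the number $\vartheta$ is the ratio of consecutive peak speeds.

Away from $\mathcal E$, the zeros of $w$ are simple, and we call them *reversals*. A *stroke* is the motion between two consecutive reversals. Its *peak* is the maximum of $|w|$ on it.

**Lemma 4.1.** *Suppose that a stroke has peak $S$, starts with $|r|=F$ and ends with $|r|=F'$. Then $\vartheta>0$ and*

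$$
p(\beta)F'/\vartheta\le S\le p(k)F.\tag{17}
$$

*If two consecutive strokes, with peaks $S^-$ and $S^+$, lie in $v<0<z$ and meet at a maximum of $v$, then*

$$
S^+\le\vartheta S^-.\tag{18}
$$

*Proof.* Since $\ddot w+b\dot w+\sigma w=0$, Sturm's comparison theorem shows that a stroke exists only if $b^2<4\beta$.

By symmetry, consider a reversal at a maximum of $v$. Parametrize the adjacent motions by the distance $s\ge0$ from it. Let $w_i,r_i$ be the speed and force on the incoming motion, and $w_o,r_o$ those on the outgoing motion. Then

$$
w_iw_i'=r_i+bw_i,\qquad w_ow_o'=r_o-bw_o,\qquad -\beta\le r_i',r_o'\le-k.
$$

If $(w,r)$ and $(\tilde w,\tilde r)$ satisfy the same one of these equations, then $\Delta=(w^2-\tilde w^2)/2$ satisfies

$$
\Delta'=r-\tilde r\pm\frac{2b}{w+\tilde w}\,\Delta.\tag{19}
$$

The coefficient is integrable on a stroke, because $\int ds/w$ is the elapsed time. We can therefore compare solutions by an integrating factor.

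For an outgoing stroke, $r_o\le F-ks$. Its peak occurs where $r_o=bS>0$, hence at some $s<F/k$. Comparison with the linear motion of stiffness $k$, which does not stop before $F/k$, gives $S\le p(k)F$.

For an incoming stroke, $r_i\ge F'-\beta s$. Thus $w_i$ dominates the incoming linear motion of stiffness $\beta$, and cannot vanish before that motion does. The latter has peak $p(\beta)F'/\vartheta$. This proves (17).

We turn to (18). By (10), $r_o\le r_i$ wherever both are defined. Let $w_o$ have its peak at $s_*$, so that $r_o(s_*)=bS^+$. The incoming stroke extends beyond $s_*$, since $r_i<0$ at its far end while $r_o>0$ on $[0,s_*]$. Put

$$
\tilde r(s)=bS^+-\beta(s-s_*).
$$

Then $r_o\le\tilde r$ for $s\le s_*$, and $r_i\ge\tilde r$ for $s\ge s_*$.

Let $\tilde w_o$ be the linear outgoing stroke with force $\tilde r$ and peak $S^+$ at $s_*$. Let $\tilde s$ be its starting point, and $\tilde w_i$ the preceding stroke. Integrating (19) backwards from $s_*$ gives $w_o\ge\tilde w_o$ on their common domain below $s_*$. In particular, $\tilde s\ge0$.

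The function $D=(w_i^2-w_o^2)/2$ satisfies $D(0)=0$ and $D'\ge b(w_i+w_o)$. The corresponding function $\tilde D$ satisfies $\tilde D(\tilde s)=0$ and $\tilde D'=b(\tilde w_i+\tilde w_o)$. Using $w_o\ge\tilde w_o$ twice, we obtain on $[\tilde s,s_*]$

$$
(D-\tilde D)'\ge b(w_i-\tilde w_i)\ge\frac{2b}{w_i+\tilde w_i}(D-\tilde D).
$$

Since $D(\tilde s)\ge0$, it follows that $D(s_*)\ge\tilde D(s_*)$, that is, $w_i(s_*)\ge\tilde w_i(s_*)$. By (19), $w_i\ge\tilde w_i$ beyond $s_*$ as well. The peak of $\tilde w_i$ equals $S^+/\vartheta$ and occurs where $\tilde r<0$, hence beyond $s_*$. This proves (18). ∎

The first comparison above also shows that $p$ is nonincreasing, and energy decay gives $p(\beta)\le\beta^{-1/2}$. As a function of $\mu$, therefore, $\Gamma$ is continuous, is less than $1$ at $\mu=0$, increases strictly where it is positive, and tends to infinity. We define $\mu^*(b,k)$ as the unique solution of

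$$
\Gamma(b,k,k+\mu^*)=1.
$$

**Theorem 4.2.** *Consider (2) with $\mu<\mu^*(b,k)$. Then, for every $\Phi\in\mathcal D$,*

$$
|X(t)-X_\infty|\le Ke^{-ct}d(0).
$$

*In particular, $T(R,\delta,L)$ has order $\log(R/\delta)$ for $\delta\le cR$, uniformly in $L$.*

*Proof.* On an interval where $w\ge0$, put

$$
E=\tfrac12w^2+\frac{\min\{r,0\}^2}{2k}+\frac{\max\{r,0\}^2}{2\beta}.
$$

By (15), $\dot E\le-bw^2$ and $\frac d{dt}(rw)=\sigma w^2-brw-r^2$. Thus $E+crw$ is a strict Lyapunov function for small $c$. The case $w\le0$ is symmetric. Hence $N$ decays exponentially, with uniform constants, on every interval without an interior reversal.

Suppose that $v<0<z$ on $[s,t]$, and let $S_1,S_2,\dots$ be the peaks of the strokes contained in this interval. By (17), $S_1,S_2\le KN(s)$, and consecutive peaks have ratio at most $\vartheta p(k)/p(\beta)$. At every second reversal, (18) improves this ratio to $\vartheta$. Thus

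$$
S_{j+2}\le\Gamma S_j,\qquad \Gamma<1.
$$

By (17), $N\le KS_j$ at the end of the $j$th stroke. Summing over the strokes and the two end pieces gives

$$
N(t)+\int_s^tN\le KN(s).
$$

The same holds in the quadrant $z<0<v$.

Starting at any $s$, use this estimate until the first time at which $vz\ge0$, if there is one. From that time on, use (13) and (14). We obtain $I(s):=\int_s^\infty N\le KN(s)$. Hence $\dot I\le-I/K$, and $|X(t)-X_\infty|\le KI(t)$ gives the exponential estimate. The last assertion follows from this and (9). ∎

## V. Design of a slowly settling operator

We construct an operator which unloads with slope $\mu$ and loads with slope $\mu-h(\ell)$, where

$$
\ell=\mu v-z.
$$

Then $\dot\ell=h(\ell)\dot v_+$. Each cycle visits a new interval of values of $\ell$, so $h$ can be chosen one cycle at a time.

The following lemma describes one cycle in normalized units. Put $\Xi=(r,w)$, and consider

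$$
\dot\ell=h(\ell)(w+e_1)_+,\qquad \dot r=w+e_1-\dot\ell,\qquad \dot w=-bw-r+e_2,\tag{20}
$$

where $e_1,e_2$ are perturbations.

**Lemma 5.1.** *Let $b\ge0$, $0<\alpha<1$ and $\Gamma(b,\alpha,1)>1$. There exist $\eta,\delta_0>0$, $\gamma,K_1>1$ and smooth functions $\psi_\pm\ge0$, compactly supported in $(0,\infty)$ and satisfying $2\eta+\psi_\pm\le1-\alpha$, with the following property.*

*Consider a solution of (20) with $h=\eta+\psi_\pm$, starting at $(r,w,\ell)=(-1,0,0)$, such that*

$$
|e_1(t)|+|e_2(t)|\le\delta_0\Big(1+\sup_{[0,t]}|\Xi|\Big).
$$

*At some time $\tau\in[1/K_1,K_1]$ it reaches a state $(-F,0,\ell)$, where $\ell\le K_1$ lies strictly to the right of the support of $\psi_\pm$. On $[0,\tau]$ we have $1/K_1\le|\Xi|\le K_1$. Moreover, $F\ge\gamma$ for $\psi_+$, and $F\le1$ for $\psi_-$.*

*Proof.* First set $e_1=e_2=0$, and replace $h(\ell)$ by a function of time $\hat h(t)\in[0,1-\alpha]$.

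For the sign $+$, take $\hat h=1-\alpha$ until the first peak of $w$, and $\hat h=0$ afterwards. This peak equals $p(\alpha)$. At the next two reversals, $|r|$ equals $\vartheta p(\alpha)/p(1)$ and then $\Gamma$. So the solution returns to the half-line $\{w=0,\ r<0\}$ with $F=\Gamma>1$.

For the sign $-$, take a small nonzero bump supported in the part of the first stroke where $r>0$. The solution still returns to the half-line. Since $\frac d{dt}\frac12|\Xi|^2=-bw^2-r\dot\ell$, it returns with $F<1$.

In both cases the return is transversal, and there is $t_1$ such that $w>0$ on $(0,t_1]$ and $\hat h=0$ after $t_1$. Approximate $\hat h$ in $L^1$, on a bounded interval containing the return, by a smooth function with values in $[\eta,1-\alpha-\eta]$ which equals $\eta$ outside a compact subset of $(0,t_1)$. Use the same small $\eta$ for both signs.

By Gronwall's inequality, the solution changes little, and $w$ changes little in $C^1$. Thus the return, the strict inequality for $F$ and the positivity of $w$ on $(0,t_1]$ persist.

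Now $\ell$ is smooth with positive derivative on $(0,t_1]$. Define $\psi_\pm(\ell(t))=\hat h(t)-\eta$ there, and extend by zero. The resulting motion solves (20) without perturbations, and $\ell(t_1)$ lies strictly to the right of the support. Finally, (20) is locally Lipschitz. Continuous dependence and the intermediate value theorem give the assertions for small $\delta_0$. ∎

The plant in (2) has $CB=0$, whereas [4] requires $CB>0$ in cases (a) and (c). We therefore also consider a mass attached through a stiff spring:

$$
b\dot v+kv+k_s(v-y)=u,\qquad \ddot y=k_s(v-y).\tag{21}
$$

Its transfer function is $(s^2+k_s)/\big((bs+k)(s^2+k_s)+k_ss^2\big)$, so this third-order realization is minimal. The energy $\frac12\big(kv^2+k_s(v-y)^2+\dot y^2\big)$ has derivative $u\dot v-b\dot v^2$. Hence (3) holds with equality and $\varepsilon=b=(CB)^{-1}$.

**Theorem 5.2.** *Assume one of the following.*

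1. *The plant is (2), and $\mu>\mu^*(b,k)$.*
2. *The plant is (21), $\mu>\mu^*(b,k)$, and $k_s$ is sufficiently large.*
3. *The plant is strictly CCW, has relative degree two and has all its zeros in the open left half-plane, and $\mu$ is sufficiently large.*

*Then there is an operator $\Phi_*\in\mathcal D$ which satisfies the CW hypotheses of [4], has smooth slopes with bounded derivatives of every order, and has the following property. For every sufficiently large $R$, some solution with $|X(0)|\le R$ satisfies*

$$
c\le d(t)\le K\quad(0\le t\le cR),\qquad
d(t_*)\ge cR\quad\text{for some }t_*\ge cR.\tag{22}
$$

*Proof.* **Step 1: reduction to a perturbed oscillator.** In case 3, the transfer function $G$ satisfies

$$
1/G(s)=m_0s^2+sZ(s)+1/g,
$$

where $Z$ is proper and stable. We have $m_0>0$, because $g>0$ and all poles and zeros are stable. In cases 1 and 2 put $m_0=1$.

Let $\Omega^2=(\mu+1/g)/m_0$. Multiply time by $\Omega$ and divide forces by $m_0\Omega^2$. This preserves $\Gamma$ and the form of Definition 2.2. In the new units,

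$$
\mu+1/g=1,\qquad r=v-\ell.
$$

In cases 1 and 2 put $\alpha=k$, in these units. In case 3 put $b=0$ and $\alpha=1/2$, so that $\Gamma=\sqrt2$. In all cases $\Gamma(b,\alpha,1)>1$ and $\mu\ge1-\alpha$.

Take the constants of Lemma 5.1, and set $\delta_1=\delta_0/K_1^3$. We claim that, for any $v(0),z(0)$ and any slopes in $[0,\mu]$, the remaining initial states can be chosen so that $w(0)=0$ and

$$
\dot v=w+e_1,\qquad \dot w=-bw-r+e_2,\qquad |e_1(t)|+|e_2(t)|\le\delta_1\sup_{[0,t]}|\Xi|.\tag{23}
$$

In case 1, take $w=\dot v$ and $e_1=e_2=0$.

In case 2, take $w=\dot y$, and choose $y(0)$ so that $\dot v(0)=0$. Then $e_2=-be_1$, and differentiation of (21) gives

$$
b\dot e_1=-k_se_1-\dot r-b\dot w,\qquad e_1(0)=0.
$$

Since $|\dot r|\le|\dot v|$, we obtain $|e_1(t)|\le K_bk_s^{-1}\sup_{[0,t]}(|\Xi|+|e_1|)$, where $K_b$ depends only on $b$. This gives (23) for large $k_s$.

In case 3, take $w=\dot v$ and start a minimal realization of $Z$ at zero. Then $e_1=0$ and $|e_2(t)|\le\|Z\|(m_0\Omega)^{-1}\sup_{[0,t]}|w|$, where $\|Z\|$ is the $L^\infty$ gain. This gives (23) when the original slope bound is large.

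In each case the initial state is linear in $(v(0),z(0))$, and it is an equilibrium if $r(0)=0$. Hence $d(0)\le K|r(0)|$. Since $r$ and $w$ vanish on $\mathcal E$ and $A$ is Hurwitz, (5) and (23) give

$$
c|\Xi(t)|\le d(t)\le K\sup_{[0,t]}|\Xi|.\tag{24}
$$

**Step 2: the form of the operator.** Let $\nu=\eta/2$. Choose a smooth $\chi:\mathbb R\to[0,1]$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. For smooth $h$ with values in $[\eta,1-\alpha-\eta]$, define

$$
f_1=\mu-\chi(z-\nu v)\,h(\mu v-z),\qquad f_2=\mu-\eta\,\chi(\nu v-z).\tag{25}
$$

Then $2\nu\le f_i\le\mu$, and $f_2-f_1$ has the sign of $z-\nu v$. Thus (H1), (H2) and the CW hypotheses of [4] hold, with $f_{an}(v)=\nu v$.

The active slope equals $\mu$ whenever $(z-\nu v)\dot v<0$. Therefore

$$
H=\frac\nu2v^2+\frac{(z-\nu v)^2}{2(\mu-\nu)}
$$

satisfies $\dot H\le z\dot v$. Since $\nu\le\mu/4$, (H3) holds with $M=2$.

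**Step 3: the choice of $h$.** For each large $\rho=4^i$, we define $h$ on $[-\rho,-\rho/2]$. Wherever it is not specified, $h=\eta$. For the moment we use the slopes $f_1=\mu-h(\ell)$ and $f_2=\mu$, for which (23) gives (20).

Start with $\ell_0=-\rho$ and $F_0=1$. At the beginning of cycle $j$, the state is $(r,w,\ell)=(-F_j,0,\ell_j)$. On the interval $[\ell_j,\ell_{j+1}]$ traversed in this cycle, set

$$
h(\ell)=\eta+\psi_\pm\big((\ell-\ell_j)/F_j\big).
$$

Since $\ell$ is nondecreasing, later choices do not affect earlier cycles.

Let $n=\lfloor c_1\rho\rfloor$, where $c_1>0$ will be small. Use the sign $-$ if $j<n$ and $F_j>1$, and the sign $+$ otherwise. Stop at the first index $j_*$ with $F_{j_*}\ge c_1\rho$. Applying Lemma 5.1 after division by $F_j$, we get

$$
1/K_1\le F_j\le K_1\quad(j\le n),\qquad \gamma F_j\le F_{j+1}\le K_1F_j\quad(n\le j<j_*).
$$

The lemma applies by induction. Indeed, these bounds give $|\Xi|\le K_1^3F_j$ before cycle $j$, so (23) implies its hypothesis on the perturbations.

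Throughout the construction,

$$
|r|\le K_1c_1\rho,\qquad
0\le\ell+\rho\le K_1\sum_{j<j_*}F_j\le K_1\Big(K_1+\frac\gamma{\gamma-1}\Big)c_1\rho.
$$

Recall that $v=r+\ell$ and $z=\mu r-(1-\mu)\ell$. For small $c_1$ and large $\rho$, it follows that $\ell<-\rho/2$, $v<0$ and $z\ge1$. In this region our provisional slopes agree with (25).

The intervals for different $\rho$ are disjoint, so we have defined a single operator $\Phi_*$. The bumps have disjoint supports and $F_j\ge1/K_1$, so every derivative of $h$ is bounded.

Finally, $|X(0)|\le K\rho$. The first $n$ cycles last at least $n/K_1$, and (24) gives $c\le d\le K$ during them. At the end of the construction, $d\ge c\rho$. Choosing $\rho=4^i$ comparable to a small multiple of $R$ proves (22). ∎

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, for all $L\ge0$, $R>0$ and $\delta\le cR$,*

$$
c\big(LR+\log(R/\delta)\big)\le T(R,\delta,L)\le K\big(LR+\log(R/\delta)\big).
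$$

*Over $\Phi\in\mathcal D$ and $|X(0)|\le1$, the convergence $d(t)\to0$ is not uniform, and $\int_0^\infty|\dot X|^a\,dt$ is unbounded for every $0<a<1$.*

*Proof.* Let $L_*$ be the Lipschitz constant of the slopes of $\Phi_*$. The slopes $f_i(sz,sv)$ define an operator in $\mathcal D_{sL_*}$, whose solutions are $X/s$.

If $LR$ is large, take $s=L/L_*$ and apply (22) with radius $sR$. This gives $T\ge cLR$. If $LR$ is bounded, the same estimate follows from (9). Combine it with (9) and Theorem 3.3.

For the last assertions, take $s=R$ and let $R\to\infty$ in (22). The scaled solutions start in the unit ball. They satisfy $d(t_*)\ge c$ with $t_*\ge cR$, and $\int|\dot X|^a\ge c^{1+a}R^{1-a}$. ∎

Thus the square-integral estimate behind [4] improves to the exponent $1$ in (13), and in general no further. Moreover, (22) shows that even for the single operator $\Phi_*$, no nondecreasing function of $d(0)$ bounds $\sup_td(t)$.

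## VI. Examples

### A. The value of the threshold

For $\zeta=b/(2\sqrt\sigma)<1$,

$$
p(\sigma)=\sigma^{-1/2}\exp\Big(-\frac{\zeta\arccos\zeta}{\sqrt{1-\zeta^2}}\Big),
$$

and $p(\sigma)=\sigma^{-1/2}/e$ at $\zeta=1$. For $b=2$ and $k=1$, the equation $\Gamma=1$ becomes

$$
\tfrac12\log(1+\mu)=1+\frac{2\pi-\arctan\sqrt\mu}{\sqrt\mu}.
$$

An arbitrary time-varying gain can attain both bounds in (17) on every stroke, so its threshold is given by $\vartheta p(k)/p(\beta)=1$. The additional factor $\vartheta$ in (16) appears because a preloaded operator in $\mathcal D$ can pump at only one of the two reversals of a cycle. Table II compares the resulting limits.

**Table II.** Limits on $\mu$ for uniform exponential convergence of (2), with $k=1$.

| Criterion | $b=2$ | $b\to0$ |
|---|---|---|
| Circle criterion | $8$ | $\sim2b$ |
| Exact test for time-varying gains | $\approx16.8$ | $\sim\pi b$ |
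| Exact Duhem threshold $\mu^*$ | $\approx36.3$ | $\sim2\pi b$ |

### B. The four interconnections

**Proposition 6.1.** *In each of the cases (a)–(d), there is a third-order plant and a smooth Duhem operator which satisfy all hypotheses of the corresponding theorem of [4], and for which (22) holds for all large $R$. Here $d$ is the distance to the invariant set in that theorem.*

*Proof.* Take $b=1/20$, $k=2/3$ and $\mu=1/3$, for which $\Gamma\approx1.04$. Let $(A,B,C)$ realize (21) with large $k_s$, let $Q$ be its energy matrix, and take $\Phi_*$ from Theorem 5.2. This settles case (c).

For the other cases, put $D=2$ and rewrite the same closed loop with a new operator input $u_\Phi$ and output $y_\Phi$:

| Case | Plant | Feedback | $u_\Phi$ | $y_\Phi$ | Image of a slope $f$ |
|---|---|---|---|---|---|
| (a) | $(A-\mu BC,B,C,0)$ | positive | $v$ | $\mu v-z$ | $\mu-f$ |
| (b) | $(A-BC/D,-B,C,D)$ | negative | $Dz$ | $v/D-z$ | $(1-Df)/(D^2f)$ |
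| (d) | $(A,-B,C,D)$ | positive | $v+Dz$ | $z$ | $f/(1+Df)$ |

In each row the change of variables is invertible, the plant is minimal, and $\dot u_\Phi$ has the sign of $\dot v$.

The new slopes are nonnegative, and the anhysteresis slope is the image of $\nu$. Recall that $2\nu\le f_i\le\mu$. In (a) and (b), the slope map is decreasing and the two sides of the anhysteresis line are exchanged. This gives the CCW hypotheses, including (4). In (d), the slope map is increasing and the sides are preserved, which gives the CW hypotheses.

In case (a), [4] requires (3) with $\varepsilon=(CB)^{-1}$ and a matrix exceeding $\xi C^TC$, where the anhysteresis function lies in the sector $[0,\xi]$. These conditions hold with $Q+\mu C^TC$ and $\xi=\mu$.

In cases (b) and (d), [4] requires a matrix $P>0$ with first column $[D\ C]^T$ such that $[u\ x^T]P[0\ \dot x^T]^T$ is at most a negative multiple of the square of a linear form. Here $u$ is the input of the new plant. Take

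$$
P_b=\begin{bmatrix}D&C\\C^T&Q+C^TC/D\end{bmatrix},\qquad
P_d=\begin{bmatrix}D&C\\C^T&Q\end{bmatrix}.
$$

Both are positive definite, since $Q>0$ and $D>CQ^{-1}C^T=3/2$. For both, the expression in question equals $z\dot v+x^TQ\dot x=-b\dot v^2$.

Case (d) also requires a number $\eta'>0$ such that $P_d>\eta'[D\ C]^T[D\ C]$ and the slopes are at most $\eta'/2$. The matrix inequality is equivalent to $\eta'D<1$, and the slopes are at most $1/5$. So $\eta'=2/5$ works.

In every case, the invariant set of [4] is the largest one in $\{\dot v=0\}$, namely $\mathcal E$. Property (22) is preserved, up to constants, by the changes of variables. ∎

## VII. Conclusions

For a strictly CCW plant and operators in $\mathcal D$, the trajectories have uniformly bounded length on bounded sets of initial states. Their settling time need not be uniformly bounded. It is at most of order $LR+\log(R/\delta)$, and this order is attained for the plants of Theorem 5.2. For such plants, the orientation and the slope bound do not suffice to guarantee a settling time, while an additional Lipschitz bound on the slopes does.

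For the mass-damper-spring system, the transition to uniform exponential convergence occurs at the explicit value $\mu^*$. We have not determined the order at $\mu=\mu^*$, nor an exact threshold for general higher-order plants.
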